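# FICA: Fibonacci Credits and the Cost of Preventing Dropout in Crowdsensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEPA mechanism asks that each crowdsensing user be selected in a fraction $D=1/w$ of the time slots. In its simulations, however, a user leaves after $W$ consecutive losses. We ask what it costs to rule out such a departure on every input. We allow arbitrary tasks and arbitrary costs in $[0,1]$, take $2\le w\le W$, and compare with the best off-line schedule that selects every user at least once in every $w$ slots.

The answer is governed by a sequence of Fibonacci type, $G(L)=G(L-w+1)+G(L-w)+w$. We propose FICA, an auction that is truthful in each slot and never loses a user. With exact winner selection, its extra cost is at most $1/G(W)$ per user and slot. With many users and a long horizon, no deterministic on-line algorithm gets below $1/G(W+1)$. For $W=\kappa w$ with integer $\kappa$, the extra cost of FICA is at most $D/(2^\kappa-1)$, while that of the usual virtual queue is at least $D/(8\kappa^2)$. For unit costs, the best competitive ratio tends to exactly $1/(1-2^{-\kappa})$ as $w\to\infty$, even for randomized algorithms. Finally, for any participation rule given by quotas on intervals, auctions with personal credits are minimax optimal among deterministic algorithms as the population grows.

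## 1. Introduction

### 1.1 Motivation

In real-time data aggregation, a Fusion Center (FC) repeatedly buys noisy readings from Participatory Users (PUs). A PU who keeps losing eventually leaves. The LEPA mechanism of Zhang, He, Zhang and Chen [1] addresses this by requiring a long-run selection rate $D$, and by discounting each bid in proportion to a virtual queue.

Three notions of participation appear in [1]:

- The optimization problem uses the rate $D$.
- The compulsory baseline selects each PU at least once in every $w=1/D$ slots, with $w=5$.
- A simulated PU leaves after $W=20$ consecutive losses.

These notions differ, since a schedule can have a high rate and still contain a long losing streak. The FC therefore plans for one selection every $w$ slots, while its users tolerate $W$. *How much is this spare patience worth, and how should a bid be discounted to exploit it?*

The question has three difficulties. First, PUs move, so a PU selected today only to retain her may be needed tomorrow anyway. Second, the accuracy requirements couple the PUs, so it is unclear whether a separate discount for each PU can be optimal. Third, an off-line schedule can align its selections with future tasks, and the FC cannot observe this alignment.

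### 1.2 Summary of Main Contributions

We measure social cost, with individual costs in $[0,1]$. As in [1], truthfulness refers to each slot separately. The upper bounds below assume exact winner selection. With polynomial-time greedy selection, FICA has the same additive bound against $H_\theta$ times the optimum, where $\theta$ bounds the number of tasks a PU can execute in a slot and $H_\theta$ is the harmonic number.

- **Credits suffice.** For any interval-quota rule, a one-user linear program gives the deterministic minimax extra cost per PU in large populations. It is attained by discounting each bid according to that PU's own selection history (Theorem 2).
- **The credit for windows.** FICA pays at most $1/G(W)$ extra per PU and slot (Theorem 5). Deterministic algorithms asymptotically pay at least $1/G(W+1)$ (Theorem 6). The bounds differ by one slot of patience.
- **A sharp competitive ratio.** For unit costs and $W=\kappa w$, FICA is $1/(1-2^{-\kappa})$-competitive. As $w\to\infty$, randomization cannot improve this ratio (Theorem 7).
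- **Random inputs.** For i.i.d. slots and a stationary benchmark constrained only in rate, the minimax long-run extra cost is exactly $D/((1-D)^{-W}-1)$ (Theorem 8).
- **Separation from queues.** For every queue weight $\gamma\ge1$, the virtual queue with a hard deadline pays at least $D/(8\kappa^2)$ in the worst case (Theorem 9).

### 1.3 Organization of This Paper

Section 2 reviews earlier work and Section 3 sets up the model. The mechanism is developed in Section 4, analyzed in Section 5 and compared with two baselines in Section 6. Section 7 lists what remains open. The longer proofs are in the appendices.

## 2. Related Work

Lee and Hoh [2] introduced a virtual credit proportional to a bidder's losing streak. Gao, Hou and Huang [3] derived a credit from a virtual queue and combined it with VCG payments. For stochastic inputs, their gap to a rate-constrained benchmark is $O(1/\gamma)$, where $1/\gamma$ is the weight of the queue. LEPA [1] combines this queue with greedy multicover selection. Such a queue forces a selection only after about $\gamma/D$ losses, so for fixed $D$ the resulting bound decays like $1/W$. Neely's lookahead analysis [4] extends queue methods to arbitrary inputs, again with a gap inversely proportional to $\gamma$. We take the form of our auction from [1–3] and the queue estimate in Theorem 5 from [4].

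A second line of work treats hard recurrence constraints. Pinwheel scheduling [5] and its combinatorial extension [6] have a fixed, known family of feasible sets. Zhang and Mo [7] enforce hard peak-age limits under adversarial inputs in a fractional model, with regret against static comparators or in terms of the comparator's path length. Our decisions are integral, and our comparator may change in every slot.

Several techniques have precedents. Exponential Lyapunov functions give logarithmic average delay in stochastic networks [8]. Mehta et al. [9] derive an optimal discount function from a linear program. Adversaries that concentrate on a shrinking set of unserved items are familiar from the cup game [10], and giving the on-line algorithm a looser constraint is resource augmentation [11]. To our knowledge, neither the trade-off between $w$ and $W$ nor the general optimality of personal credits has been established before.

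## 3. Problem Formulation

### 3.1 System Overview

There are $n$ PUs and $T$ slots. Slot $t$ brings a finite, possibly empty, set of tasks. Task $j$ has a set of capable PUs, known to the FC in that slot, and an integer requirement $r_j(t)$.

In [1], the requirement is determined by the privacy level $\epsilon$ and the task's accuracy target. We round it up. Every positive integer arises from some accuracy target.

A set of PUs is *feasible* if it contains at least $r_j(t)$ capable PUs for every task $j$. The set of all PUs is assumed feasible. The FC may select PUs whom no task needs.

### 3.2 Auction Model

Selecting PU $i$ costs her $c_i(t)=c_i^s(t)+\epsilon c_i^p(t)$, the sum of her sensing and privacy costs. Costs have a known upper bound, which we scale to $1$. The PU bids $b_i(t)\in[0,1]$. Her utility is her payment minus her cost if she wins, and zero otherwise.

Let $x_i(t)\in\{0,1\}$ indicate selection, and write $\mathrm{ALG}=\sum_{i,t}c_i(t)x_i(t)$. An on-line algorithm decides in slot $t$ from the data of slots $1,\dots,t$. Our lower bounds hold even if it is told the true costs.

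### 3.3 Design Objective

**Definition 1 (Quota rule).** A quota rule assigns integers $k_I\le|I|$ to some intervals $I\subseteq[1,T]$. We identify it with the set $\mathcal A$ of sequences $x\in\{0,1\}^T$ satisfying $\sum_{t\in I}x_t\ge k_I$ for all these intervals. An algorithm *obeys* $\mathcal A$ if every PU's selection sequence always lies in $\mathcal A$.

The rate constraint of [1] is a quota rule with one interval. The *window rule* $\mathcal A_W$ puts quota $1$ on every interval of $W$ slots. Obeying it means that nobody drops out.

**Definition 2 (Overhead).** For a quota rule $\mathcal B$, let $\mathrm{OPT}_{\mathcal B}$ be the least cost of a feasible off-line schedule obeying $\mathcal B$. The *overhead* of an algorithm is the supremum of $\mathrm{ALG}-\mathrm{OPT}_{\mathcal B}$ over all instances with $n$ PUs and $T$ slots.

Except in Theorems 2 and 8, the algorithm obeys $\mathcal A_W$ and the benchmark obeys $\mathcal A_w$, for integers $2\le w\le W$. We then write $\mathrm{OPT}_w$ for the benchmark and put $D=1/w$.

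## 4. Long-term Incentive Mechanism

### 4.1 Mathematical Formulation

A *credit auction* gives each PU a credit $g_i$ before the bids of a slot arrive. It first selects $P=\{i:b_i\le g_i\}$. It then completes $P$ to a feasible set in one of two ways.

- **Exact selection** minimizes the total of $b_i-g_i$. Put $\alpha=1$.
- **Greedy selection** is used only with nonnegative credits. Let $m_i$ be the number of unsatisfied tasks that PU $i$ can execute. Among unselected PUs with $m_i>0$, repeatedly add one minimizing $(b_i-g_i)/m_i$, breaking ties by index. Put $\alpha=H_\theta=1+\frac12+\dots+\frac1\theta$, where $\theta\ge1$ bounds the number of tasks per PU.

Each winner is paid the supremum of her winning bids in $[0,1]$. Truthful bidding is dominant in each slot (Theorem 4), so the cost analysis takes $b_i=c_i$.

### 4.2 On-line Auction Transformation

The following inequality separates the PUs.

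**Lemma 1.** *If a credit auction selects $x\in\{0,1\}^n$ in a slot, then every feasible $y\in\{0,1\}^n$ satisfies*
$$\sum_i c_ix_i\le\alpha\sum_i c_iy_i+\sum_i g_i(x_i-y_i).\tag{1}$$

*Proof.* Supersets of feasible sets are feasible. Hence exact selection minimizes $\sum_i(c_i-g_i)x_i$ over all feasible sets, which gives (1).

For greedy selection, we use Wolsey's theorem [12]. It states that, for an integer-valued nondecreasing submodular $f$ with $f(\emptyset)=0$, greedy reaches the maximum of $f$ with weight at most $H_d$ times the least possible, where $d=\max_i f(\{i\})$.

Let $f$ count the units of requirement met among those left after $P$, so that $d\le\theta$. Put $\hat g_i=\min\{g_i,c_i\}\ge0$. The weights $c_i-\hat g_i$ vanish on $P$, so
$$\sum_i(c_i-\hat g_i)x_i\le\alpha\sum_i(c_i-\hat g_i)y_i\le\alpha\sum_ic_iy_i-\sum_i\hat g_iy_i .$$
This is (1) with $\hat g$ in place of $g$. Wherever $g_i>\hat g_i$ we have $x_i=1\ge y_i$, and (1) follows. ∎

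This separation loses nothing in the worst case. Fix quota rules $\mathcal A$ and $\mathcal B$. A *history* is a prefix $h$, of length less than $T$, of a sequence in $\mathcal A$. It is *critical* if $h0$ is not a prefix of any sequence in $\mathcal A$. Define
$$V=\min_g\ \max_{x\in\mathcal A,\ y\in\mathcal B}\ \sum_{t=1}^T g(x_{<t})(x_t-y_t),\tag{2}$$
where $g$ ranges over real functions on histories that equal $1$ on critical histories. This is a feasible linear program. The all-ones sequences show that $V\ge0$, so the minimum is attained.

**Theorem 2 (Optimality of credits).** *Consider algorithms obeying $\mathcal A$, with benchmark $\mathrm{OPT}_{\mathcal B}$.*

*(a) Give each PU the credit $g(h)$, where $h$ is her own history and $g$ attains (2). With exact selection, this auction obeys $\mathcal A$ and has overhead at most $nV$.*

*(b) There is an integer $n_0=n_0(\mathcal A,\mathcal B)$ such that every deterministic on-line algorithm has overhead at least $n_0\lfloor n/n_0\rfloor V$. This holds even with unit costs and $\theta=1$.*

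Appendix A gives the proof. Thus a deterministic algorithm gains nothing asymptotically by remembering past bids or tasks, or by coupling the PUs' credits. However, (2) has exponential size, so we now construct an explicit credit for window rules.

### 4.3 On-line Auction Design

The *age* $a_i(t)$ is $t$ minus the last slot before $t$ in which PU $i$ was selected. Everyone counts as selected in slot $0$. For $L\ge0$, define
$$G(L)=L+\sum_{j=1}^{\lfloor L/w\rfloor}G(L-jw+1).\tag{3}$$

**Algorithm 1: FICA (FIbonacci Credit Auction), with parameter $\gamma\in[1,\infty]$.** Set $q_i(1)=0$. In each slot $t$:

1. Give PU $i$ the credit $g_i(t)=G(a_i(t))/G(W)+q_i(t)/\gamma$.
2. Select and pay the winners as in Section 4.1.
3. Update the ages, and set $q_i(t+1)=[q_i(t)-x_i(t)]^++D$.

The queue is that of [1, 3] and serves only to keep the rate $D$. Unless stated otherwise we take $\gamma=\infty$, which removes it.

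**Lemma 3.** *Let $\Delta(L)=G(L+1)-G(L)$, and let $z>1$ solve $z^w=z+1$.*

*(a) $\Delta(L)\ge1+\sum_{j=1}^{\lfloor L/w\rfloor}\Delta(L-jw+1)$. In particular, $G$ is increasing.*

*(b) The sequence $F=G+w$ satisfies $F(L)=F(L-w+1)+F(L-w)$ for $L\ge w$.*

*(c) $\frac w2z^L\le F(L)\le2wz^L$, and $G(\kappa w)\ge w(2^\kappa-1)$ for integers $\kappa\ge1$.*

*Proof.* For (a), subtract (3) at $L$ from (3) at $L+1$, and discard the extra term $G(1)$ if it occurs. Positivity follows by induction. For (b), subtract (3) at $L-w$ from (3) at $L$.

For $L<w$ we have $w\le F(L)<2w$ and $1\le z^L\le1+1/z<2$. The two-sided bound in (c) propagates because $z^L$ satisfies the recurrence in (b). Finally, $F(L)\ge2F(L-w)$ and $F(0)=w$ give the last claim. ∎

For $w=2$, $F$ is the Fibonacci sequence $2,3,5,8,\dots$ For large $w$, it roughly doubles every $w$ slots.

### 4.4 Discussions on Practical Implementation

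FICA needs one age counter per PU and a table of $W$ numbers. It needs no mobility model. Unlike the selection loop of [1], which stops once the tasks are covered, it always selects a PU whose credit reaches her bid. This is what enforces the deadline.

Exact selection is NP-hard in general. When $\theta=1$, greedy selection already has $\alpha=1$.

## 5. Theoretical Analysis

We treat incentives and running time first, then the cost of FICA, and then the lower bounds.

**Theorem 4 (Truthfulness, individual rationality and complexity).** *Every credit auction is truthful and individually rational in each slot. With greedy selection and $k\ge1$ tasks, a slot takes $O(n^3k)$ arithmetic operations.*

*Proof.* Suppose that a winner lowers her bid. Under exact selection, every minimizer now contains her. Under greedy selection, either she belongs to $P$, or the run is unchanged until she is chosen, which happens no later than before.

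Her winning bids therefore form an initial interval of $[0,1]$, and she is paid its right endpoint. Bidding her cost wins if the cost is below this threshold and loses if it is above. This is optimal and gives nonnegative utility, as in the standard argument [13].

A greedy run takes $O(n^2k)$ operations. To find the payment of winner $i$, rerun the selection without her. If the run cannot finish, her payment is $1$. Otherwise it is $\min\{1,\,g_i+\max_\ell m_{i,\ell}\rho_\ell\}$, where $\rho_\ell$ is the winning ratio at step $\ell$ and $m_{i,\ell}$ is her value of $m_i$ at that step. An empty maximum counts as $0$. ∎

**Theorem 5 (Participation and cost).** *FICA obeys $\mathcal A_W$, and on every instance*
$$\mathrm{ALG}\le\alpha\,\mathrm{OPT}_w+\frac{nT}{G(W)}+\frac{2nT}{\gamma}.$$
*If $\gamma<\infty$, it also selects every PU at least $DT-\gamma-1$ times.*

*Proof.* A PU of age $W$ has credit at least $1$ and is selected. The same holds if $q_i\ge\gamma$, so $q_i\le\gamma+1$ throughout. Summing $q_i(t+1)\ge q_i(t)-x_i(t)+D$ gives the rate bound.

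For the cost, sum (1) over the slots, with $y$ an optimal schedule. It suffices to prove two estimates for each PU, whose index we drop:
$$\sum_tG(a(t))\,(x(t)-y(t))\le T,\qquad\sum_tq(t)\,(x(t)-y(t))\le2T.\tag{4}$$

Cut the time axis after each selection by FICA. Consider a piece of length $L$ that ends in a selection. Its slots have ages $1,\dots,L$. The age ranges
$$[L-jw+1,\ L-(j-1)w],\qquad j=1,\dots,\lfloor L/w\rfloor,$$
are disjoint, and each contains a slot with $y(t)=1$. Since $G$ is increasing and nonnegative, the piece contributes at most
$$G(L)-\sum_{j=1}^{\lfloor L/w\rfloor}G(L-jw+1)=L.$$
A final piece without a selection contributes at most $0$. This proves the first estimate.

For the second, summing $q(t+1)^2\le q(t)^2+2+2q(t)(D-x(t))$ gives $\sum_tq(t)(x(t)-D)\le T$.

To bound $\sum_tq(t)(D-y(t))$, split time into blocks of $w$ slots. A full block contains a slot $s$ with $y(s)=1$, and $q$ changes by at most $1$ per slot. The block therefore contributes at most $D\sum_t(q(t)-q(s))\le w/2$, where the sum runs over the block. An incomplete last block contributes at most $\max_tq(t)\le DT\le T/2$. The total is at most $T$, which proves (4). ∎

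With $\gamma=\sqrt T$, FICA thus also meets the rate constraint asymptotically, at no extra long-run cost in this bound.

**Theorem 6 (Deterministic lower bound).** *For $T\ge W$, every deterministic on-line algorithm obeying $\mathcal A_W$ has an instance on which*
$$\mathrm{ALG}-\mathrm{OPT}_w\ge\left\lfloor\frac n{G(W+1)}\right\rfloor(T-W+1).$$
*The instance has unit costs, $\theta=1$, and at most $W$ tasks per slot.*

The proof is in Appendix B. As $n,T\to\infty$, the best deterministic overhead per PU and slot therefore lies between $1/G(W+1)$ and $1/G(W)$. By Lemma 3 it is $\Theta(z^{-W}/w)$, with absolute constants.

**Theorem 7 (Competitive ratio).** *Let $W=\kappa w$ for an integer $\kappa\ge1$, and let all costs equal $1$.*

*(a) With exact selection, FICA satisfies $\mathrm{ALG}\le\mathrm{OPT}_w/(1-2^{-\kappa})+n$.*

*(b) Fix $\kappa$ and $\xi>0$. For every sufficiently large $w$ there is an $n$ with the following property. For arbitrarily large $T$, every randomized on-line algorithm obeying $\mathcal A_W$ has an instance, fixed in advance, on which*
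$$\mathbb E[\mathrm{ALG}]-\mathrm{OPT}_w\ge\Big(\frac1{2^\kappa-1}-\xi\Big)\max\{\mathrm{OPT}_w,\ nT/w\}.$$

The proof is in Appendix C. The instances in (b) use very many PUs and tasks. Without spare patience, the limiting ratio is $2$. With the fourfold patience used in [1], it is $16/15$.

We finally turn to stochastic inputs, as in [3]. A *stationary policy* chooses a feasible set from the current slot's data and fresh randomness. Let $C_D$ be the infimum of the expected cost per slot over stationary policies that select each PU with probability at least $D$.

**Theorem 8 (Independent slots).** *Let $0<D<1$ and $\eta=D/((1-D)^{-W}-1)$. Suppose the slots are i.i.d. from an unknown distribution. The auction with age credit*
$$g(a)=\frac{(1-D)^{-a}-1}{(1-D)^{-W}-1}$$
*obeys $\mathcal A_W$ and satisfies $\mathbb E[\mathrm{ALG}]\le T(\alpha C_D+n\eta)$. For some distribution, every schedule obeying $\mathcal A_W$ has expected cost at least $T(C_D+n\eta)-o(T)$.*

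The proof is in Appendix D. For large $w$, each further $w$ slots of patience thus divides the overhead by about $e$ for random inputs, and by about $2$ for adversarial inputs.

## 6. Performance Evaluation

Our comparison is analytical; we ran no simulations.

### 6.1 Baselines

We adapt two policies from [1, 3] so that they obey $\mathcal A_W$. Both use exact selection and give credit $1$ at age $W$. At smaller ages, the *compulsory auction* gives no credit, and the *queue auction* gives credit $q_i(t)/\gamma$.

### 6.2 Results

**Theorem 9 (Baselines).** *As $T\to\infty$, the compulsory auction has overhead at least $1/W$ per PU and slot. If $W=\kappa w$ with integer $\kappa$, the queue auction has overhead at least $D/(8\kappa^2)$ per PU and slot, for every finite $\gamma\ge1$.*

Appendix E gives the instances. FICA's overhead is at most $D/(2^\kappa-1)$, so the improvement is exponential in $\kappa$.

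The table evaluates the worst-case long-run bounds for $w=5$ and large populations. The column $W=20$ is the setting of [1].

| Overhead per PU and slot | $W=5$ | $W=10$ | $W=15$ | $W=20$ | $W=30$ |
|---|---|---|---|---|---|
| Compulsory auction, at least | 1/5 | 1/10 | 1/15 | 1/20 | 1/30 |
| FICA with exact selection, at most | 1/6 | 1/19 | 1/47 | 1/107 | 1/515 |
| Any deterministic algorithm, at least | 1/8 | 1/23 | 1/55 | 1/124 | 1/601 |

## 7. Conclusion

In large populations, personal credits are minimax optimal among deterministic algorithms for interval-quota rules. For window rules, a credit of Fibonacci type is optimal to within one slot of patience.

We have not determined the randomized overhead for fixed $w$ or for non-integer $W/w$. Our cost bounds do not control the FC's payments, and we do not treat PUs who lose deliberately to earn future credit.

## Appendix A. Proof of Theorem 2

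Throughout the appendices, to *require* a set of PUs is to issue a task that only they can execute, with requirement equal to their number. Tasks with requirement $0$ are omitted.

**(a)** A PU with a critical history has credit $1$ and is selected. Both extensions of a noncritical history are prefixes of sequences in $\mathcal A$, because $\mathcal A$ is closed under changing zeros to ones. Hence the auction obeys $\mathcal A$. Summing (1) over the slots and applying (2) to each PU gives overhead at most $nV$.

**(b)** Linear programming duality gives a rational probability distribution $\mu$ on $\mathcal A\times\mathcal B$ with two properties. First, for each noncritical history $h$ of length $t-1$,
$$\mu(x_{<t}=h,\ x_t=1)=\mu(x_{<t}=h,\ y_t=1).\tag{5}$$
Second, $V=\mathbb E_\mu\sum_{t:\,x_{<t}\text{ critical}}(x_t-y_t)$. Together these give $V=\mathbb E_\mu[|x|-|y|]$, where $|x|$ counts ones.

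Let $n_0$ be a common denominator of $\mu$. We may assume $n_0\mid n$, by requiring any leftover PUs in every slot. All costs are $1$.

*The instance.* Give each PU a label, initially empty. We maintain the invariant that, before slot $t$, the set $Z_h$ of PUs with label $h$ has size $n\mu(x_{<t}=h)$. For each $h$, issue a task with capable set $Z_h$ and requirement
$$r_h=n\mu(x_{<t}=h,\ y_t=1).$$
After the algorithm responds, extend the labels as follows.

- If $h$ is critical, append $1$ to all labels in $Z_h$.
- Otherwise, append $1$ for exactly $r_h$ selected members of $Z_h$, and $0$ for the rest.

By (5), the invariant is preserved. Since the algorithm is deterministic, this procedure defines a fixed instance.

*The benchmark.* The final labels have the distribution of $x$ under $\mu$. We can therefore give each PU a sequence $y\in\mathcal B$ so that the pairs $(x,y)$ have distribution $\mu$. These sequences meet every requirement exactly. Thus $\mathrm{OPT}_{\mathcal B}\le n\mathbb E_\mu|y|$.

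*The algorithm.* Consider a PU with final label $x$ and actual selection sequence $v\in\mathcal A$. Write $x[p,t]=x_p+\dots+x_t$. We show by induction that $v[1,t]\ge x[1,t]$.

If $x_{<t}$ is noncritical, then $v_t\ge x_t$, and the claim follows. If it is critical, then $x_{<t}01\cdots1$ violates a quota that $x_{<t}11\cdots1$ satisfies. That quota's interval $I=[p,e]$ contains $t$, and $k_I\ge x[p,t]+e-t$. Hence
$$v[p,t]\ge k_I-(e-t)\ge x[p,t].$$
Adding the induction hypothesis at $p-1$ proves the claim.

It follows that $\mathrm{ALG}\ge n\mathbb E_\mu|x|\ge\mathrm{OPT}_{\mathcal B}+nV$. ∎

## Appendix B. Proof of Theorem 6

Put $r_W=\lfloor n/G(W+1)\rfloor$. For $a=W-1,\dots,1$, define
$$r_a=\sum_{j\ge1:\ a+jw-1\le W}r_{a+jw-1}.\tag{6}$$
Collecting the coefficient of each $f(a)$ shows that, for every function $f$,
$$\sum_{L=1}^Wr_L\Big(f(L)-\sum_{j=1}^{\lfloor L/w\rfloor}f(L-jw+1)\Big)=r_Wf(W).$$
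Take $f=G$ and use (3). Then take $f=\Delta$ and use Lemma 3(a). This gives
$$\sum_LLr_L=r_WG(W),\qquad N:=\sum_Lr_L\le r_W\Delta(W).\tag{7}$$

*The instance.* All costs are $1$. In each slot, a PU belongs either to the *pool* or to one *round*. Initially everyone is in the pool. The whole pool is required in every slot.

After each slot $s=0,\dots,T-W$, a set $Z_1$ of $N$ PUs who were in the pool during slot $s$ starts a new round. The round runs as follows.

- In slot $s+a$, for $1\le a<W$, issue a task with capable set $Z_a$ and requirement $r_a$. Let $A_a$ consist of $r_a$ members of $Z_a$ selected by the algorithm, and put $Z_{a+1}=Z_a\setminus A_a$.
- In slot $s+W$, the round has no task. Put $A_W=Z_W$.
- The members of $A_L$ are back in the pool in slot $s+L+1$.

We have $|Z_a|=\sum_{L\ge a}r_L$. In any slot, the rounds therefore hold at most $\sum_a|Z_a|=\sum_LLr_L$ PUs. By (7), the pool holds at least $n-r_WG(W)\ge r_W\Delta(W)\ge N$. So every round can start. Each slot has at most $W$ tasks, with disjoint capable sets.

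Let $R$ be the sum of all requirements over all slots.

*The benchmark.* Select the pool in every slot. Select a member of $A_L$, in the round started after slot $s$, in the slots $s+L+1-jw$ for $j=1,\dots,\lfloor L/w\rfloor$.

She is in the pool in slots $s$ and $s+L+1$, where slots $0$ and $T+1$ count as selections. Her consecutive selections are therefore at most $w$ apart. At step $a=L+1-jw<L$ she belongs to $Z_a$, so by (6) exactly $r_a$ members of $Z_a$ are selected. The schedule is feasible, obeys $\mathcal A_w$ and costs $R$.

*The algorithm.* Mark its selections of pool members, and its selections of $A_a$ at each step $a<W$. There are $R$ marked selections.

A member of $A_W$ has no marked selection in slots $s+1,\dots,s+W$, so she has an unmarked one there. These selections are distinct for different rounds, because a PU is in one round at a time. Hence $\mathrm{ALG}\ge R+r_W(T-W+1)$. ∎

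## Appendix C. Proof of Theorem 7

**(a)** Since $\mathrm{OPT}_w\ge n\lfloor T/w\rfloor$, Theorem 5 and Lemma 3(c) give
$$\mathrm{ALG}\le\mathrm{OPT}_w+\frac{\mathrm{OPT}_w+n}{2^\kappa-1}.$$

**(b)** We arrange that the algorithm's selections tend to come slightly before the benchmark's. Later opportunities are packed on ever finer time scales, so the algorithm's deadline expires just before one of them.

*The instance.* Fix integers $m\ge2$ and $M,K\ge1$, and let $w\ge(M+1)^K$. Put $d_k=(M+1)^{K-k}$, so that
$$M(d_{k+1}+\dots+d_K)=d_k-1\qquad(0\le k\le K).\tag{8}$$
Time consists of any number of epochs of $E=Kw+1$ slots. The PUs are the vectors $u\in\{1,\dots,m\}^E$. Each epoch draws an independent uniform vector $\sigma\in\{1,\dots,m\}^E$. We number its slots $1,\dots,E$.

Each PU $u$ passes through $K$ phases, ending at slots $o_1<\dots<o_K$ that depend on $u$. Put $o_0=0$. Phase $k$ has $M$ *trial slots*
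$$o_{k-1}+w-ld_k,\qquad l=M,\dots,1,$$
all later than $o_{k-1}$. The phase ends at the first trial slot $t$ with $u_t=\sigma_t$. If there is none, it ends at $o_k=o_{k-1}+w$, and $u$ is required in that slot. Every PU is required in slot $E$.

Let $Z_t$ be the set of PUs for whom $t$ is a trial slot of their current phase. Whether $u\in Z_t$, and whether $u$ is required in slot $t$, depend only on $u_{<t}$ and $\sigma_{<t}$. Hence the $m$ *blocks* $\{u\in Z_t:u_t=v\}$ have equal size.

If $Z_t$ is nonempty, issue one task for each way of choosing one PU from every block. The chosen PUs form its capable set, and its requirement is $1$. A set satisfies all these tasks exactly when it contains a whole block.

*The benchmark.* Select $u$ in slots $o_1,\dots,o_K,E$. In slot $t$ this selects block $\sigma_t$ and the required PUs, so the schedule is feasible. We have $o_k-o_{k-1}\le w$, and (8) gives $E-o_K\le d_0\le w$. Thus
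$$B:=n(K+1)\,T/E\ge\max\{\mathrm{OPT}_w,\ nT/w\}.$$

*Marked selections.* Condition on the algorithm's coins and on earlier epochs. Let $\tau_t$ be the least index of a block that it selects entirely, with $\tau_t=1$ if $Z_t$ is empty. This is a function of $\sigma_{<t}$.

Mark the selections of block $\tau_t$ and of the required PUs. Since the blocks have equal size, there are exactly $n(K+1)$ marked selections in the epoch.

Now draw a PU $u$ uniformly, and put $p=1/m$. Given $u_{<t}$ and $\sigma_{<t}$, the events $u_t=\tau_t$ and $u_t=\sigma_t$ are independent, each with probability $p$. The outcomes of her phases are therefore independent and identically distributed.

Call a phase *blank* if she has no marked selection in it. Call it *early* if she has a marked selection in it, but none in its last slot. Their probabilities are, respectively,
$$\beta=\sum_{l=1}^Mp(1-p)^{2l-1},\qquad\lambda=(1-p)\big(1-(1-p)^M\big)-\beta .$$
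Both tend to $1/2$ as first $M\to\infty$ and then $m\to\infty$.

*Unmarked selections.* Suppose phase $k$ is early, and let $h$ be the slot of its last marked selection. Then $h\le o_k-d_k$. By (8), for $k<k+l\le K$, the first trial slot of phase $k+l$ is at least
$$o_k+lw-M(d_{k+1}+\dots+d_{k+l})>h+lw.$$

Let $j\ge1$ satisfy $k+j\kappa\le K$, and suppose phases $k+1,\dots,k+j\kappa-1$ are blank. Then $u$ has no marked selection in $(h,h+jW]$. The window rule forces an unmarked selection in $(h+(j-1)W,\ h+jW]$.

That selection determines $h$, as the slot of the preceding marked selection. It therefore determines $k$ and $j$, so nothing is counted twice. The expected number of unmarked selections per PU and epoch is thus at least
$$S=\sum_{j\ge1}[K-j\kappa]^+\,\lambda\,\beta^{j\kappa-1}.$$
Consequently $\mathbb E[\mathrm{ALG}]\ge B+BS/(K+1)$.

As $K\to\infty$, the ratio $S/(K+1)$ tends to $\lambda\beta^{\kappa-1}/(1-\beta^\kappa)$. At $\lambda=\beta=1/2$ this equals $1/(2^\kappa-1)$. Choose $m$, $M$ and $K$ so that $S/(K+1)\ge1/(2^\kappa-1)-\xi$. Some fixed choice of the vectors $\sigma$ gives at least the average cost, which proves (b). ∎

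## Appendix D. Proof of Theorem 8

Since $g(W)=1$, the auction obeys $\mathcal A_W$. Run alongside it any stationary policy $y$ that selects each PU with probability at least $D$. The age $a_i(t)$ depends only on earlier slots, so
$$\mathbb E[g(a_i(t))\,y_i(t)]\ge D\,\mathbb E[g(a_i(t))].$$
By (1), it suffices to show that $\sum_tg(a_i(t))(x_i(t)-D)\le\eta T$.

Cut time as in Theorem 5. A completed piece of length $L$ contributes $g(L)-D\sum_{a=1}^Lg(a)=\eta L$, by the geometric sum. An unfinished piece contributes at most $0$. This proves the upper bound.

For the lower bound, let all costs be $1$, and require each PU independently with probability $D$ in each slot. Then $C_D=nD$.

Suppose a PU is required in slot $h$ and in none of the next $jW$ slots. She then needs an extra selection in $(h+(j-1)W,\ h+jW]$. These selections are distinct for distinct $(h,j)$. Their expected number per PU is
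$$\sum_{j\ge1}[T-jW]^+D(1-D)^{jW}=\eta T-o(T).\qquad∎$$

## Appendix E. Proof of Theorem 9

We issue no tasks and give all PUs the same costs. A PU is then selected exactly when her cost is at most her credit.

*Compulsory auction.* Let the cost be $1$ in slots divisible by $W$, and a small $\xi>0$ elsewhere. The auction selects in every expensive slot. The benchmark can select in all the other slots instead. The long-run overhead is at least $1/W-\xi$, and $\xi$ is arbitrary.

*Queue auction.* Start with one slot of cost $0$. The PU is then in the *fresh* state, with age $1$ and $q=D$. Until her next selection, her queue at age $a$ is $aD$. There are two cases.

If $\gamma\le2\kappa^2$, repeat a period of $w$ slots. The first has cost $3/(4\gamma)$ and the others have cost $1/\gamma$. Since $D\le1/2$, the auction selects only in the last slot, which restores the fresh state. The benchmark selects in the first slot. The overhead per slot is $1/(4\gamma w)\ge D/(8\kappa^2)$.

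If $\gamma>2\kappa^2$, repeat a period of $2W$ slots. The first $W-1$ have cost $\kappa/\gamma$, the next has cost $1$, and the last $W$ have cost $0$. The auction first selects at age $W$ and pays $1$, leaving $q=\kappa-1+D$. Each free slot replaces $q$ by at most $\max\{D,q-\frac12\}$. Since $W\ge2\kappa$, the period ends in the fresh state.

The benchmark selects at positions $w-1,2w-1,\dots,W-1$ and in all free slots. It obeys $\mathcal A_w$ and pays $\kappa^2/\gamma<1/2$ per period. The overhead per slot is at least $1/(4W)\ge D/(8\kappa^2)$. ∎
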